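# Using a Small Penalty to Guide ADMM to Global Minimizers under a Nondegenerate Certificate, with Applications to Peak Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Fitting data by $K$ peaks of unknown position and shape is a nonconvex problem that the alternating direction method of multipliers (ADMM) treats through a fully nonlinear constraint. Existing ADMM theory for such constraints yields stationary points. We prove convergence to the global minimizer under two assumptions: the convex relaxation, in which the number of peaks is free, has a nondegenerate solution with at most $K$ peaks, and the best single peak can be computed exactly. Our method makes one sweep per multiplier update and refits all amplitudes after moving each peak. For every fixed penalty below an inverse polynomial in $K$ and the solution's constants, it converges linearly from every starting point. No spare peaks are needed. We verify nondegeneracy for Gaussian peaks in two settings. The first is a single spectrum with known width, for almost all data whose best fit is nonzero and inexact. The second is a family of spectra with unknown widths, separated peaks, fine sampling and small noise.

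**Keywords** Global optimization, alternating direction method of multipliers, nonlinear constraints, off-the-grid sparse recovery

**Mathematics Subject Classification** 90C26, 90C30, 49M37

## 1 Introduction

This paper concerns the problem

$$\min_{x,z}\ \lambda\sum_{j=1}^K m_j+\tfrac12\|Bz-b\|^2\quad\text{s.t.}\quad z=\sum_{j=1}^K m_ja_j,\quad a_j\in\mathcal D,\ m_j\ge0. \tag{1}$$

The *dictionary* $\mathcal D$ is any compact set of unit vectors, called *atoms*, in a Euclidean space. The linear map $B$ has $\|B\|\le1$, the weight $\lambda$ is nonnegative, and $x=(a_j,m_j)_{j\le K}$ lists $K$ *peaks*. The main example is the chemical spectrum model of Baraldi, Leyffer and Wild [2, Section 6]. There an atom is a sampled Gaussian times a concentration profile, and $B$ discards withheld data.

The filter-guided ADMM of [2] aims at first-order points. In its spectral experiment the fit depends on the initialization, and improves when peaks are inserted one at a time where the error is largest. Its authors also point out that their method can only increase the penalty. We ask whether ADMM can be made to find the *best* $K$ peaks, whatever the initialization. We show that it can, and that the penalty must be *decreased* for this purpose.

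We make three contributions.

1. Suppose that the relaxation of (1) has a nondegenerate solution with $K_*\le K$ peaks and that single peaks are placed exactly. Then a one-sweep ADMM with a small fixed penalty converges linearly to that solution from every start (Theorem 3.1). The threshold and the rate do not otherwise depend on the dimension or the dictionary. A variant that lowers the penalty needs none of the constants (Corollary 3.1).
2. The result fails if $K<K_*$, if the penalty is large, or if the blocks do not share their amplitudes (Section 5).
3. We verify nondegeneracy for two Gaussian models (Section 6).

### 1.1 Background

Multiblock ADMM can diverge on convex problems [5], although strong convexity and a small penalty restore convergence [16]. For nonconvex problems, convergence to stationary points is known for linear [26], multiaffine [12] and nonlinear [17, 24] constraints, typically with a large penalty.

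Letting $K$ vary turns (1) into a convex problem over measures [4]. Our nondegeneracy assumption is of the kind used by Duval and Peyré [9], and by Poon, Keriven and Peyré [23] for separated peaks. Conditional gradient methods [3, 4] solve this relaxation with the same single-peak search that we use. Under nondegeneracy they converge linearly [22] or, with a sliding step, finitely [7]. These results are the closest to ours, but they let the number of peaks grow and do not bound it by $K_*$ along the way. The global guarantee for particle gradient descent requires many more particles than peaks [6].

With exactly $K_*$ peaks, descent methods have local guarantees [25], and greedy selection is exact for special kernels [11]. Exchanging one atom and refitting is the idea of matching pursuit with replacement. Its guarantees require restricted isometry [19], which a continuous dictionary violates, or extra atoms [1]. Its continuous version [21] is a heuristic. For low-rank matrices, nonconvex primal-dual methods are known to agree with their convex counterparts near a suitable solution [8, 13, 15].

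We know of no earlier method that keeps exactly $K_*$ peaks and converges from every start under nondegeneracy alone. Our potential function combines the Douglas–Rachford distance [10] with the augmented Lagrangian, in the spirit of the primal and dual gaps of [18]. The new ingredient is Lemma 3.2, which shows that a single nonconvex sweep solves the *convex* subproblem accurately enough.

### 1.2 Notation

A *configuration* $x$ is a finite list of peaks $(a_j,m_j)$, and $m_j$ is the *mass* of peak $j$. We write

$$N(x)=\sum_jm_ja_j,\qquad |x|=\sum_jm_j,\qquad h(z)=\tfrac12\|Bz-b\|^2,\qquad F(x)=\lambda|x|+h(N(x)).$$

Superscripts $(k)$ count multiplier updates. Plain superscripts $l$ count block updates within a sweep. The penalty always satisfies $0<\rho\le1$, except in Section 5.

### 1.3 Roadmap

Section 2 states the algorithm. Section 3 proves convergence, given an inequality for one sweep. Section 4 describes two block updates and proves that inequality. Section 5 shows which ingredients are needed, and Section 6 treats Gaussian spectra.

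## 2 Augmented Lagrangians for Sums of Peaks

The augmented Lagrangian of (1) is

$$\mathcal L_\rho(x,z,y)=\lambda|x|+h(z)-\langle y,N(x)-z\rangle+\tfrac\rho2\|N(x)-z\|^2. \tag{2}$$

### 2.1 Feasibility and Global Optimality

We measure feasibility and optimality by

$$\eta=\|N(x)-z\|,\qquad \omega=\max\Big\{0,\ \max_{a\in\mathcal D}\langle y,a\rangle-\lambda\Big\}+\big|\lambda|x|-\langle y,N(x)\rangle\big|. \tag{3}$$

These quantities certify global optimality. Suppose that $y=-\nabla h(z)$, and let $x'$ be any configuration. Then

$$h(N(x))\le h(z)-\langle y,N(x)-z\rangle+\tfrac12\eta^2,\qquad h(N(x'))\ge h(z)-\langle y,N(x')-z\rangle .$$

Subtracting gives

$$F(x)-F(x')\le(1+|x'|)\,\omega+\tfrac12\eta^2. \tag{4}$$

### 2.2 ADMM Algorithm

During a sweep, $z$ and $y$ are frozen. We then write

$$\psi(x)=\mathcal L_\rho(x,z,y),\qquad \hat y_x=y-\rho(N(x)-z),\qquad \tau_x(a)=\lambda-\langle\hat y_x,a\rangle,$$

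and we call $\delta(x)=\max\{0,-\min_{\mathcal D}\tau_x\}$ the *violation* of $x$. For any two configurations, expanding (2) gives

$$\psi(x')-\psi(x)=\sum_jm_j'\tau_x(a_j')-\sum_jm_j\tau_x(a_j)+\tfrac\rho2\|N(x')-N(x)\|^2, \tag{5}$$

$$\tau_x(a)-\tau_{x'}(a)=\rho\langle N(x)-N(x'),a\rangle. \tag{6}$$

A configuration is *fitted* if its masses minimize $\psi$ for its atoms. By (5), this is equivalent to

$$\tau_x(a_j)\ge0\quad\text{and}\quad m_j\tau_x(a_j)=0\quad\text{for all } j. \tag{7}$$

**Definition 2.1 (Admissible Block Update)** An update $x\mapsto x^+$ of block $l$ may change the atom $a_l$ and all the masses. It is *admissible* if the following conditions hold.

- **(U1)** $x^+$ is fitted.
- **(U2)** Some $\tilde x$ with the same atoms as $x^+$ satisfies $\psi(\tilde x)\le\psi(x)$ and
$$\tau_{\tilde x}(a_l^+)-\tau_{\tilde x}(a)\le\tfrac\rho2\,\tilde m_l\|a-a_l^+\|^2\quad\text{for all }a\in\mathcal D.$$
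- **(U3)** $\psi(x^+)\le\psi(\hat x)-\delta(\hat x)^2/(2\rho)$, where $\hat x$ is obtained from $x$ by minimizing $\psi$ over the masses subject to $m_l=0$.

Conditions (U1) and (U2) imply $\psi(x^+)\le\psi(\tilde x)\le\psi(x)$. Section 4 shows that exact minimization over $(a_l,m_1,\dots,m_K)$ is admissible. It also gives an admissible update that needs only two single-peak searches.

**Algorithm 1: One-sweep ADMM for (1)**

*Data:* a penalty $\rho$, any $K$ peaks $x^{(0)}$, any $z^{(0)}$, and $y^{(0)}=-\nabla h(z^{(0)})$.

For $k=0,1,\dots$:

1. Set $x^0=x^{(k)}$. For $l=1,\dots,K$, obtain $x^l$ from $x^{l-1}$ by an admissible update of block $l$. Set $x^{(k+1)}=x^K$.
2. Set $z^{(k+1)}=\arg\min_z\mathcal L_\rho(x^{(k+1)},z,y^{(k)})$.
3. Set $y^{(k+1)}=y^{(k)}-\rho\,(N(x^{(k+1)})-z^{(k+1)})$.

Steps 2 and 3 give $y^{(k+1)}=-\nabla h(z^{(k+1)})$. An arbitrary initial multiplier would therefore satisfy the initial condition after one iteration.

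## 3 Global Convergence Proof

**Problem Assumption 3.1 (Nondegenerate Certificate)** *There are a configuration $x^*=(a_i^*,m_i^*)_{i\le K_*}$, with $K_*\ge1$ and all $m_i^*>0$, and constants $\gamma,\kappa>0$ with the following properties. Put*

$$z^*=N(x^*),\quad y^*=-\nabla h(z^*),\quad s(a)=\lambda-\langle y^*,a\rangle,\quad d(a)=\min_i\|a-a_i^*\|.$$

- **(A1)** *$s(a_i^*)=0$ for all $i$, and $s(a)\ge\gamma\,d(a)^2$ for all $a\in\mathcal D$.*
- **(A2)** *$\|\sum_it_iBa_i^*\|\ge\kappa\|t\|$ for all $t\in\mathbb R^{K_*}$.*

Define

$$\Gamma=K+K_*+|x^*|+1/\gamma+1/\kappa+1/\min_im_i^*\ \ge2 .$$

We write $X\lesssim Y$ if $X\le\Gamma^cY$ for an absolute constant $c$. We call $\rho$ *small* if $\rho\le\Gamma^{-c}$ for a sufficiently large absolute constant $c$.

Assign each peak of a configuration $x$ to a nearest $a_i^*$, and let $M_i(x)$ be the total mass assigned to $a_i^*$. Put $S(x)=\sum_jm_js(a_j)$. By (A1), $S(x)\ge\gamma\sum_jm_jd(a_j)^2$.

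**Lemma 3.1 (Error Bounds)** *Under Problem Assumption 3.1, every configuration $x$, with $N=N(x)$, satisfies*

$$F(x)-F(x^*)=S(x)+\tfrac12\|B(N-z^*)\|^2, \tag{8}$$

$$|x|\lesssim S(x)+\|BN\|, \tag{9}$$

$$\max_i|M_i(x)-m_i^*|+\|N-z^*\|\lesssim\|B(N-z^*)\|+\big(|x|\,S(x)\big)^{1/2}. \tag{10}$$

*Proof* For (8), use $\lambda|x|=S(x)+\langle y^*,N\rangle$ and expand $h$ about $z^*$.

By (A2) there is $\xi$ with $\langle\xi,Ba_i^*\rangle=1$ for all $i$ and $\|\xi\|\le\sqrt{K_*}/\kappa$. For every atom $a$,

$$1\le\langle\xi,Ba\rangle+\|\xi\|d(a)\le\langle\xi,Ba\rangle+\tfrac12+\|\xi\|^2s(a)/(2\gamma).$$

Multiplying by the masses and summing gives (9).

Finally,

$$\Big\|N-\sum_iM_i(x)a_i^*\Big\|\le\sum_jm_jd(a_j)\le\big(|x|S(x)/\gamma\big)^{1/2}.$$

Applying (A2) with $t_i=M_i(x)-m_i^*$ gives (10). □

Thus $x^*$ minimizes $F$ over all configurations. It is unique up to reordering, splitting of peaks and peaks of zero mass. In particular, it solves (1) when $K\ge K_*$. By (9), $\psi$ is coercive in the masses, so all the minimizations used in the algorithm are attained.

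Consider one iteration $(x,z,y)\mapsto(x^+,z^+,y^+)$. Put $r=N(x^+)-z$ and define its *progress*

$$G=[\psi(x)-\psi(x^+)]+S(x^+)+\rho\|r\|^2+\|B(z-z^*)\|^2. \tag{11}$$

All four terms are nonnegative. Since $y-y^*=-B^TB(z-z^*)$, we obtain from (11) and (9) that

$$\|B(N(x^+)-z^*)\|\le2\sqrt{G/\rho},\qquad\|\hat y_{x^+}-y^*\|\le2\sqrt G,\qquad|x^+|\lesssim1+G+\sqrt{G/\rho}. \tag{12}$$

The next lemma is proved in Section 4.3.

**Lemma 3.2 (Sweep Inequality)** *Suppose that Problem Assumption 3.1 holds, $K\ge K_*$, and $\rho$ is small. Then every iteration of Algorithm 1 satisfies $|x^*|\,\delta(x^+)\le G/8$.*

**Theorem 3.1** *Suppose that Problem Assumption 3.1 holds and $K\ge K_*$. There is an absolute constant $c$ such that, for every $\rho\le\Gamma^{-c}$ and every starting point, Algorithm 1 satisfies*

$$\max_i|M_i(x^{(k)})-m_i^*|+S(x^{(k)})^{1/2}+\|z^{(k)}-z^*\|+\eta^{(k)}+\omega^{(k)}\le\frac{C_0}{\rho}\,(1+c_0\rho)^{-k/2} \tag{13}$$

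*for all $k\ge0$. The constants $C_0$ and $1/c_0$ do not depend on $\rho$. They are bounded by polynomials in $\Gamma$ and $R_0=\|z^{(0)}\|+|x^{(0)}|+S(x^{(0)})$.*

*In particular, $F(x^{(k)})$ converges linearly to the global minimum of (1). If $K=K_*$, the peaks converge linearly, up to relabeling, to those of $x^*$.*

*Proof* **The potential.** Put $w=\rho(z-z^*)-(y-y^*)$ and

$$V=\frac{\|w\|^2}{2\rho}+\frac{\mathcal L_\rho(x,z,y)-F(x^*)}4 .$$

Because $-\langle z-z^*,y-y^*\rangle=\|B(z-z^*)\|^2$, we have

$$\|w\|^2=\rho^2\|z-z^*\|^2+\|y-y^*\|^2+2\rho\|B(z-z^*)\|^2 .$$

As in (8),

$$\mathcal L_\rho(x,z,y)-F(x^*)=S(x)+\tfrac12\|B(z-z^*)\|^2-\langle y-y^*,N(x)-z\rangle+\tfrac\rho2\|N(x)-z\|^2 .$$

Young's inequality now gives $U/16\le V\le2U$, where

$$U=\rho\|z-z^*\|^2+\rho^{-1}\|y-y^*\|^2+S(x)+\rho\|N(x)-z\|^2. \tag{14}$$

**Decrease.** Step 3 gives $w^+=w+\rho r$. Put $A=\langle N(x^+)-z^*,\ \hat y_{x^+}-y^*\rangle$. Substituting $N(x^+)=z+r$ and $\hat y_{x^+}=y-\rho r$ gives

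$$A=-\|B(z-z^*)\|^2-\rho\|r\|^2-\langle r,w\rangle .$$

Hence

$$\frac{\|w^+\|^2-\|w\|^2}{2\rho}=-\frac\rho2\|r\|^2-\|B(z-z^*)\|^2-A .$$

We have $\langle\hat y_{x^+}-y^*,a\rangle=s(a)-\tau_{x^+}(a)$, and $x^+$ is fitted. By Lemma 3.2,

$$A=S(x^+)+\sum_im_i^*\tau_{x^+}(a_i^*)\ge S(x^+)-G/8 .$$

Monotonicity of $\nabla h$ gives $\langle N(x^+)-z^+,z^+-z\rangle\ge0$, so $\|N(x^+)-z^+\|\le\|r\|$. Step 1 lowers $\mathcal L_\rho$ by $\psi(x)-\psi(x^+)$, Step 2 does not raise it, and Step 3 raises it by at most $\rho\|r\|^2$. Combining these facts,

$$V^+\le V-G/4+G/8=V-G/8. \tag{15}$$

**Rate.** By (10) and (12), $\|N(x^+)-z^*\|^2\lesssim G/\rho+G^2$. Moreover,

$$\|y^+-y^*\|\le\|y-y^*\|+\rho\|r\|\le2\sqrt G,\qquad \rho\|N(x^+)-z^+\|^2\le G.$$

So (14) gives $V^+\lesssim G/\rho+\rho G^2$. By (15), $G\le8V^{(0)}\lesssim(1+R_0)^2/\rho$. Therefore $V^+\le G/(8c_0\rho)$ for some $c_0\le1$ with $1/c_0\lesssim(1+R_0)^2$. With (15), this yields

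$$V^{(k)}\le(1+c_0\rho)^{-k}V^{(0)} .$$

Put $t_k=(1+c_0\rho)^{-k/2}$, and let $O(\cdot)$ hide polynomials in $\Gamma$ and $R_0$. By (14),

$$\|z^{(k)}-z^*\|+\eta^{(k)}=O(t_k/\rho),\qquad\|y^{(k)}-y^*\|=O(t_k),\qquad S(x^{(k)})=O(t_k^2/\rho).$$

Then (9) gives $|x^{(k)}|=O(1/\rho)$, and (10) bounds the first term of (13). The bound on $\omega^{(k)}$ follows from

$$\omega\le\|y-y^*\|+S(x)+\|y-y^*\|\,|x| .$$

The claim about $F$ follows from (8). If $K=K_*$, then eventually $M_i(x^{(k)})\ge m_i^*/2$ for every $i$, so exactly one peak is assigned to each $a_i^*$. That peak has $d(a_j)^2\lesssim S(x^{(k)})$. □

The threshold for $\rho$ is unknown in practice, but the pair $(\eta,\omega)$ can be used to find it. We replace the filter of [2] by a shrinking envelope, as funnel methods do [14], and we lower the penalty when a point is rejected.

**Algorithm 2: ADMM with a decreasing penalty**

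For $\rho=1,\tfrac12,\tfrac14,\dots$, run Algorithm 1 from the given starting point. After iteration $k$:

1. Stop if $\eta^{(k)}+\omega^{(k)}\le\epsilon$.
2. Otherwise, pass to the next $\rho$ if $\eta^{(k)}+\omega^{(k)}>\rho^{-2}e^{-\rho^2k}$.

**Corollary 3.1** *Suppose that Problem Assumption 3.1 holds, $K\ge K_*$, and $0<\epsilon\le\frac12$. Algorithm 2 stops within $C\log(1/\epsilon)$ sweeps, where $C$ is polynomial in $\Gamma$ and $R_0$. Its output satisfies $F(x)-F(x^*)\le(1+|x^*|)\epsilon+\epsilon^2/2$.*

*Proof* The right side of (13) is at most $C_0\rho^{-1}e^{-c_0\rho k/4}$. Hence no $\rho\le\min\{\Gamma^{-c},1/C_0,c_0/4\}$ is ever rejected. Each value of $\rho$ is used for at most $1+\rho^{-2}\log(1/(\rho^2\epsilon))$ sweeps. Sum these bounds and apply (4). □

## 4 Sufficient Decrease with Block Coordinate Descent

Both of our updates rest on one operation. Let $x^-$ be $x$ with $m_l$ set to zero. By (5), giving peak $l$ the value $(a,m)$ changes $\psi(x^-)$ by $m\tau_{x^-}(a)+\rho m^2/2$. To *reposition* peak $l$ is to make the best such choice:

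$$a_l\in\arg\max_{a\in\mathcal D}\langle\hat y_{x^-},a\rangle,\qquad m_l=\delta(x^-)/\rho. \tag{16}$$

This places the peak where the shifted residual is largest, and it gives the value $\psi(x^-)-\delta(x^-)^2/(2\rho)$. The resulting configuration $\tilde x$ has $\tau_{\tilde x}(a)=\tau_{x^-}(a)+\rho m_l\langle a_l,a\rangle$. Since $a_l$ minimizes $\tau_{x^-}$,

$$\tau_{\tilde x}(a_l)-\tau_{\tilde x}(a)\le\rho m_l(1-\langle a_l,a\rangle)=\tfrac\rho2m_l\|a-a_l\|^2. \tag{17}$$

### 4.1 Exchange Updates

Update block $l$ as follows.

1. Set $m_l=0$, refit the other masses, and reposition peak $l$. Keep the result if it has lower $\psi$ than $x$; otherwise return to $x$.
2. Reposition peak $l$.
3. Refit all masses.

This costs two searches (16) and two nonnegative quadratic programs in at most $K$ unknowns.

**Lemma 4.1** *The exchange update is admissible.*

*Proof* Step 3 gives (U1). The output of Step 2 satisfies (U2), by (17). Step 1 attains the bound in (U3), and the later steps do not increase $\psi$. □

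### 4.2 Cyclic Minimization

Alternatively, minimize $\psi$ exactly over $(a_l,m_1,\dots,m_K)$. If this gives $m_l=0$, choose $a_l$ by (16), which leaves $\psi$ unchanged.

**Lemma 4.2** *Exact block minimization is admissible.*

*Proof* Condition (U1) is immediate. Peak $l$ is optimal given the others, so it satisfies (16), and (17) gives (U2) with $\tilde x=x^+$. Repositioning peak $l$ in $\hat x$ produces a feasible competitor, which gives (U3). □

### 4.3 Proof of the Sweep Inequality

The idea is a pigeonhole argument. When the progress is small, every updated atom lands near some $a_i^*$. If two of them land near the same one, then one is redundant, and the convex subproblem is already almost solved. Otherwise every $a_i^*$ is covered.

*Proof of Lemma 3.2* Let $\tilde x^l$ and $\hat x^l$ be the configurations in (U2) and (U3) for block $l$. Write $a_1,\dots,a_K$ for the atoms of $x^K=x^+$. The atom $a_l$ is chosen in the update of block $l$ and does not change afterwards. Abbreviate $\tau=\tau_{x^K}$ and $\delta=\delta(x^K)$.

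**Step 1: a peak that is cheap to delete certifies a small violation.** Put $\varepsilon_l=\psi(\hat x^l)-\psi(x^l)$. Since $x^l$ is fitted and $\hat x^l$ puts mass only on atoms of $x^l$, (5) gives

$$\varepsilon_l\ge\tfrac\rho2\|N(\hat x^l)-N(x^l)\|^2 .$$

Condition (U3) gives $\delta(\hat x^l)\le\sqrt{2\rho\varepsilon_l}$. By (6),

$$\delta(x^l)\le2\sqrt{2\rho\varepsilon_l}. \tag{18}$$

Setting the mass $m_K$ of $x^K$ to zero raises $\psi$ by $\rho m_K^2/2$. Hence $\varepsilon_K\le\rho m_K^2/2$, and

$$\delta\le2\rho|x^K|. \tag{19}$$

By (12), $\delta\lesssim\rho+\rho G+\sqrt{\rho G}$. For small $\rho$, this proves the lemma whenever $G\ge\Gamma^{c'}\rho$, with $c'$ a suitable absolute constant. We may therefore assume from now on that

$$G\lesssim\rho,\qquad\text{and hence}\qquad|x^K|\lesssim1,\quad\delta\lesssim\rho .$$

**Step 2: the intermediate configurations are bounded.** Let $\mathcal X=\{x^l,\tilde x^l:1\le l\le K\}$. For $x'\in\mathcal X$ we have $\psi(x')-\psi(x^K)\le G$, so (5) gives

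$$\sum_jm_j'\tau(a_j')+\tfrac\rho2\|N(x')-N(x^K)\|^2\le G. \tag{20}$$

We use (20) in two ways. First, $\tau(a)=s(a)-\langle\hat y_{x^K}-y^*,a\rangle$, so (12) gives $S(x')\le G+2\sqrt G\,\|N(x')\|$. By (9),

$$|x'|\lesssim1+\|N(x')-N(x^K)\| .$$

Second, $\tau\ge-\delta$ gives

$$\tfrac\rho2\|N(x')-N(x^K)\|^2\le G+\delta|x'| .$$

Put $\Delta=\max_{x'\in\mathcal X}\|N(x')-N(x^K)\|$. The last two bounds imply $\Delta^2\lesssim1+\Delta$. Consequently

$$\Delta\lesssim1,\qquad|x'|\lesssim1\ \ (x'\in\mathcal X),\qquad\rho\Delta^2\lesssim G+\delta. \tag{21}$$

Using (6) to transfer (U2) from $\tilde x^l$ to any $x'\in\mathcal X$, we obtain, for all $l$ and all $a\in\mathcal D$,

$$\tau_{x'}(a_l)-\tau_{x'}(a)\lesssim\rho\,\big(\|a-a_l\|+\Delta\big)\,\|a-a_l\|. \tag{22}$$

**Step 3: the new atoms lie near optimal ones.** By (12), $|\tau-s|\lesssim\sqrt\rho$ on $\mathcal D$. Taking $x'=x^K$ and $a=a_1^*$ in (22) gives $s(a_l)\lesssim\sqrt\rho$. By (A1),

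$$d(a_l)\lesssim\rho^{1/4}\ \text{ for all }l,\qquad d(a)\lesssim\rho^{1/4}\ \text{ whenever }\tau(a)\le0. \tag{23}$$

Let $\pi(l)$ be the index of the optimal atom to which $a_l$ is assigned. By (10) and (12), $|M_i(x^K)-m_i^*|\lesssim\sqrt{G/\rho}$. Therefore

$$M_i(x^K)<m_i^*/2\ \text{ for some }i\quad\Longrightarrow\quad\rho\lesssim G. \tag{24}$$

**Step 4: the case where $\pi$ is not onto.** Then $\rho\lesssim G$ by (24). Since $K\ge K_*$, there are $j<l$ with $\pi(j)=\pi(l)$, and $\|a_j-a_l\|\lesssim\rho^{1/4}$ by (23).

Both atoms occur in $x^l$. Let $m$ be the mass of peak $l$ in $x^l$, and move this mass onto peak $j$. The result competes with $\hat x^l$. By (5), (21) and (22), the last applied to block $j$ with $a=a_l$,

$$\varepsilon_l\le m\big(\tau_{x^l}(a_j)-\tau_{x^l}(a_l)\big)+\tfrac\rho2m^2\|a_j-a_l\|^2\lesssim\rho^{5/4}.$$

So (18) gives $\delta(x^l)\lesssim\rho^{9/8}$. Since $\psi(x^K)\le\psi(x^l)$ and $x^l$ is fitted, (5) gives

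$$\tfrac\rho2\|N(x^K)-N(x^l)\|^2\le\delta(x^l)\,|x^K|\lesssim\rho^{9/8}.$$

By (6), $\delta\lesssim\rho^{17/16}\lesssim\rho^{1/16}G$.

**Step 5: the case where $\pi$ is onto.** We may assume $\delta>0$. Choose $a$ with $\tau(a)=-\delta$, and let $a_i^*$ be an optimal atom nearest to $a$. Among the peaks of $x^K$ with $\pi(l)=i$, choose one of largest mass $m_l$. Put $t=\|a-a_l\|$, so that

$$t\le d(a)+d(a_l)\lesssim\rho^{1/4}.$$

Since $\tau(a_l)\ge0$, (22) gives

$$\delta\lesssim\rho\,(t+\Delta)\,t. \tag{25}$$

If $M_i(x^K)<m_i^*/2$, then (24) and (25) give $\delta\lesssim\rho^{5/4}\lesssim\rho^{1/4}G$.

Otherwise $m_l\ge m_i^*/(2K)$. Then $\tau(a_l)=0$ and $s(a_l)\le S(x^K)/m_l\lesssim G$. Because $\tau(a)<0$,

$$s(a)<\langle\hat y_{x^K}-y^*,a\rangle=s(a_l)+\langle\hat y_{x^K}-y^*,a-a_l\rangle\lesssim G+\sqrt G\,t .$$

By (A1), $t^2\lesssim s(a)+s(a_l)\lesssim G+\sqrt G\,t$, so $t\lesssim\sqrt G$. Inserting this and (21) into (25) gives

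$$\delta\lesssim\rho G+\sqrt{\rho G(G+\delta)},$$

and hence $\delta\lesssim\sqrt\rho\,G$.

In every case of Steps 4 and 5, $\delta\lesssim\rho^{1/16}G$. This proves the lemma for small $\rho$. □

## 5 Limits of the Method

We now show that three features of Theorem 3.1 cannot be dropped.

### 5.1 The Number of Peaks

**Proposition 5.1** *If Problem Assumption 3.1 holds, $K<K_*$, and $\rho$ is small, then Algorithm 1 has no fixed point.*

*Proof* At a fixed point, $z=N(x)$, $\hat y_x=y$, and $x$ is fitted. The bound (19) holds for every $K$, so $\omega=\delta(x)\le2\rho|x|$. Put $E=F(x)-F(x^*)$. By (8) and (9), $|x|\lesssim1+E$. Then (4) gives $E\lesssim\rho(1+E)$, so $E\lesssim\rho$. But some $M_i(x)$ is zero, and (8) and (10) then give $1\lesssim E$. This is impossible for small $\rho$. □

### 5.2 The Size of the Penalty

Take $B=I$ on $\mathbb R^3$, $\lambda=1$, $K=2$, and $b=(n+\frac53,0,0)$ with $n>0$. Let $\mathcal D$ consist of

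$$u_\pm=(\tfrac45,\pm\tfrac35,0),\qquad v_\pm=(\tfrac35,0,\pm\tfrac45).$$

Problem Assumption 3.1 holds with optimal atoms $u_\pm$ and $y^*=(\frac54,0,0)$. Here $s(v_\pm)=\frac14$, and $\gamma$ and $\kappa$ do not depend on $n$.

**Proposition 5.2** *Let $x$ put mass $5n/6$ on each of $v_\pm$, and let $z=(n,0,0)$ and $y=(\frac53,0,0)$. If $\rho n\ge3$, then $(x,z,y)$ is a fixed point of Algorithm 1 that is not a global minimizer.*

*Proof* We have $N(x)=z$, $y=-\nabla h(z)$, $\tau_x(v_\pm)=0$ and $\tau_x(u_\pm)=-\frac13$. A block update keeps one of the atoms $v_\pm$. Let $x'$ be its output, and put $t=\|N(x')-z\|$.

If $x'$ has both atoms $v_\pm$, then (5) gives $\psi(x')-\psi(x)=\rho t^2/2$, which forces $x'=x$.

Otherwise $N(x')$ lies in a plane spanned by one of $u_\pm$ and one of $v_\pm$. Each such plane is at distance $12n/\sqrt{481}>n/2$ from $z$. If $m'$ is the mass of $x'$ on $u_\pm$, the second coordinate gives $t\ge3m'/5$. Therefore

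$$\psi(x')-\psi(x)\ge-\tfrac59t+\tfrac\rho2t^2>0,$$

which is not admissible. So $x$ is fixed, and hence so are $z$ and $y$. Finally $S(x)>0$, so $x$ is not optimal. □

For $\rho=1$ we have $\psi(x')-\psi(x)=F(x')-F(x)$ in this example. So for $n\ge3$, block descent on $F$ itself is also trapped at $x$, even with exact global searches. By Theorem 3.1, ADMM with a small penalty escapes.

### 5.3 Sharing the Masses

The usual ADMM blocks are disjoint, which here means that block $l$ only repositions peak $l$.

**Proposition 5.3** *There are a problem satisfying Problem Assumption 3.1 with $K=K_*=3$, and a starting point, such that ADMM with disjoint blocks has $\|N(x^{(k)})-z^*\|\ge1$ for all $k$ and every $\rho>0$.*

*Proof* Take $\mathcal D=\{e_1,e_2,e_3\}$, $B=I$, $\lambda=1$ and $b=(11,2,2)$. Then $z^*=(10,1,1)$ and $y^*=(1,1,1)$. Start from $z^*$ and $y^*$ with peaks $(e_1,5),(e_1,5),(e_2,0)$.

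Put $u=(y-y^*)/\rho$ and $v=z^*+(1-\rho)u$. Repositioning selects the largest coordinate of $v-N(x^-)$ and uses its positive part as the mass. Steps 2 and 3 of Algorithm 1 give

$$u^+=\frac{u+z^*-N(x^+)}{1+\rho}.$$

As long as $u_1=0$ and $v_2,v_3\le4$, the first two peaks stay at $(e_1,5)$, the third puts no mass on $e_1$, and $u_1^+=0$.

For $\rho\ge1$, the conditions $u_2,u_3\ge0$ are preserved, and they give $v_2,v_3\le1$.

For $\rho<1$, suppose that $u_2,u_3\in[0,3]$ and that the smaller is at most $2$. The third peak selects the larger, which is then multiplied by $\rho/(1+\rho)\le\frac12$. The smaller remains nonnegative and grows by at most $1$. These conditions are thus preserved, and they give $v_2,v_3\le4$.

In both cases one of $e_2,e_3$ carries no mass, at every iteration. □

## 6 Chemical Spectrum Analysis

Let $g(\theta)$ be the Gaussian with parameters $\theta=(\mu,\sigma)$, sampled at distinct wavenumbers and scaled to unit norm. The parameters range over $\Theta=[\mu_-,\mu_+]\times[\sigma_-,\sigma_+]$, with $\mu_-<\mu_+$ and $\sigma_->0$. For $q$ concentrations, take

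$$\mathcal D=\{g(\theta)v^T:\ \theta\in\Theta,\ v\in\mathbb R^q_+,\ \|v\|=1\}.$$

With $\lambda=0$, problem (1) is the spectral problem of [2] with bounds on $\mu$ and $\sigma$. The maximization over $v$ in (16) has a closed form, so repositioning is a search over two variables.

### 6.1 Known Width

Let $q=1$, $\lambda=0$ and $\sigma_-=\sigma_+$, and let $B$ select $n$ entries. Let $p(b)$ be the projection of $b\in\mathbb R^n$ onto the convex cone generated by the vectors $Bg(\mu)$. This cone is closed, because these vectors are positive and form a compact set.

**Proposition 6.1** *For almost every $b$ with $p(b)\notin\{0,b\}$, Problem Assumption 3.1 holds with $K_*\le(n+1)/2$.*

*Proof* For $e\ne0$, the function $f_e(\mu)=-\langle e,Bg(\mu)\rangle$ is a smooth positive multiple of a nontrivial sum of $n$ distinct exponentials. It therefore has at most $n-1$ zeros, counted with multiplicity [20]. It follows that prescribing zeros of total multiplicity at most $n$ imposes independent linear conditions on $e$.

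Take $e=b-p(b)$. The projection conditions say that $f_e\ge0$ on $[\mu_-,\mu_+]$ and that $p(b)=\sum_im_iBg(\mu_i)$, where $m_i\ge0$ and the $\mu_i$ are the zeros of $f_e$ in this interval. Suppose that $I$ zeros are interior and $J$ are endpoints. Their multiplicities $k_i$ satisfy

$$2I+J\le\sum_ik_i\le n-1 .$$

Fix the multiplicities, the endpoint zeros, and the set of $P\le I+J$ indices with $m_i>0$. The triples $((\mu_i),e,(m_i))$ with this pattern lie in a smooth manifold of dimension

$$I+\Big(n-\sum_ik_i\Big)+P\le n,$$

and $b$ is a smooth function of the triple. There are finitely many patterns, and those of dimension less than $n$ produce a null set of data.

For all other $b$, the interior zeros are double, the endpoint zeros are simple, and all masses are positive. Since $s(g(\mu))=f_e(\mu)$ and $g$ is Lipschitz, (A1) follows. The independence noted above gives (A2). Finally, $K_*=I+J\le(n+1)/2$ because $J\le2$. □

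No separation or noise bound is needed here. However, $K_*$ is the number of peaks in the best fit, which noise can make larger than the number of physical peaks.

### 6.2 Unknown Widths and Several Concentrations

Fix $\lambda>0$. For $i\le K_*$, fix widths $\sigma_i^0\in(\sigma_-,\sigma_+)$ and profiles $w_i^0\in\mathbb R^q$ with positive entries and $\|w_i^0\|>\lambda$. Write $\theta_i^0=(\mu_i^0,\sigma_i^0)$ and $v_i^0=w_i^0/\|w_i^0\|$.

**Proposition 6.2** *There are $R,\nu>0$ such that Problem Assumption 3.1 holds, with $K_*$ peaks, whenever:*

- *$B=I$, and the wavenumbers form a uniform grid of mesh at most $\nu$ that extends at least $R$ beyond $[\mu_-,\mu_+]$ on both sides;*
- *the centers $\mu_i^0\in[\mu_-,\mu_+]$ are at least $R$ from each other and from $\mu_\pm$;*
- *$\|b-\sum_ig(\theta_i^0)(w_i^0)^T\|\le\nu$.*

*Proof* It suffices to prove the assumption for all late terms of any sequence of instances with $R\to\infty$ and $\nu\to0$. Along such a sequence, $g$ has bounded derivatives up to order two. The difference between $\langle g(\theta),g(\theta')\rangle$ and

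$$\chi(\theta,\theta')=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{2(\sigma^2+\sigma'^2)}\Big)$$

tends to zero uniformly, together with its first two derivatives. The function $\chi(\cdot,\theta')$ has the unique maximum value $1$ at $\theta'$, with negative definite Hessian. It decays with its derivatives as $|\mu-\mu'|\to\infty$.

Minimize $F$ over peaks $g(\theta_i)w_i^T$ with $\theta_i\in\Theta$, $|\mu_i-\mu_i^0|\le1$, $w_i\ge0$ and $\|w_i\|\le\|w_i^0\|$. On this set, $F$ differs by a uniformly vanishing amount from

$$\sum_i\Big[\tfrac12\|w_i\|^2-\chi(\theta_i,\theta_i^0)\langle w_i,w_i^0\rangle+\tfrac12\|w_i^0\|^2+\lambda\|w_i\|\Big].$$

This function has the unique minimizer $\theta_i=\theta_i^0$, $w_i=w_i^0-\lambda v_i^0$, which is interior. The minimizers $(\theta_i^*,w_i^*)$ of $F$ therefore approach this point and are eventually interior. They define $x^*$, with $v_i^*=w_i^*/\|w_i^*\|$.

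Put $u(\theta)=(y^*)^Tg(\theta)\in\mathbb R^q$. Stationarity gives $u(\theta_i^*)=\lambda v_i^*$ and $\nabla\|u\|(\theta_i^*)=0$. Also $\|y^*-\lambda\sum_ig(\theta_i^0)(v_i^0)^T\|\to0$, so

$$u-\lambda\sum_i\chi(\cdot,\theta_i^0)\,v_i^0\to0$$

uniformly with two derivatives. Consequently $\|u\|$ is strongly concave and bounded away from zero on a ball of fixed radius about each $\theta_i^0$, where it has its maximum $\lambda$ at $\theta_i^*$. Outside these balls $\|u\|$ stays a fixed distance below $\lambda$, so $s$ is bounded away from zero there.

For $a=g(\theta)v^T$ with $\theta$ in the $i$th ball,

$$s(a)=\big(\lambda-\|u(\theta)\|\big)+\tfrac12\|u(\theta)\|\,\Big\|v-\frac{u(\theta)}{\|u(\theta)\|}\Big\|^2 .$$

Since $u/\|u\|$ is Lipschitz on the ball, this is at least a constant times $\|\theta-\theta_i^*\|^2+\|v-v_i^*\|^2$, and hence a constant times $\|a-a_i^*\|^2$. This proves (A1). The Gram matrix of the $a_i^*$ tends to the identity, which proves (A2). □

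In both settings, Theorem 3.1 shows that Algorithm 1 with $K\ge K_*$ and a small penalty finds the globally best fit from every initialization.

## 7 Conclusion

Under a nondegenerate certificate and with exact single-peak searches, one-sweep ADMM with shared masses and a small penalty solves (1) globally and at a linear rate, with no more peaks than the solution has. The multiplier lets it leave points at which block descent, and ADMM with a large penalty, remain trapped.

The theorem applies to any compact dictionary. For nonnegative rank-one matrices it reduces nondegenerate factorization and completion problems to rank-one subproblems, although those can themselves be hard. We have not optimized the polynomial bound on $1/\rho$, and we report no numerical experiments. Inexact searches and degenerate certificates remain to be analyzed.
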